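# A short proof of the fine-tuning guarantee for *in silico* trained Optical Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Optical Neural Networks (ONNs) are usually trained in a digital model whose noise level differs from that of the hardware. Kosmella, Stabile, and Sanders proposed Gradient-Informed Fine-Tuning (GIFT) to compensate for this, and gave a condition under which it strictly lowers the true loss.

We give a short, self-contained proof of their guarantee. For small steps and large samples, GIFT stops after one round, so only three measurements need to be compared. One growth bound and one strong law control all of the sampling. The result holds almost surely, for continuously differentiable activation functions, and uniformly in the number of noise samples per data point.

The original statements need two corrections: a norm must be squared, and the comparison point must be a minimizer. A network with four parameters shows that they are false otherwise.

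## 1 Introduction

Photonic hardware can evaluate a neural network quickly and with little energy, but its outputs are noisy and its gradients are hard to obtain. The weights are therefore often trained *in silico* and then transferred to the device. Hybrid methods reduce the resulting mismatch by feeding physical measurements back into training [9, 10].

GIFT [1] asks less of the device. It computes one direction in the digital model, and then searches along it *in situ* using forward passes alone. The main theorem of [1], Theorem 2 there, says that this search improves on the trained weights. Its deterministic part is Theorem 1 there. Their proofs combine a Hessian expansion and a case analysis with four lemmas, whose verification involves layer-by-layer moment estimates and covariance inequalities.

In this paper, we prove both theorems from two short lemmas. We use only calculus, standard facts about integration, and the classical strong law of large numbers.

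### 1.1 Summary of results

Let $M(x,w,n)$ be the output of the network for input $x$, weights $w$, and noise $n\in\mathbb R^d$; see Section 2.1. Under $\mathbb E_s$, the data $(x,y)\sim\mu$ and the noise $n\sim\mathcal N(0,s^2I_d)$ are independent. The squared error and the objective at noise level $s>0$ are

$$
Q_w(x,y,n):=\|y-M(x,w,n)\|^2,\qquad \mathcal J_s(w):=\mathbb E_s Q_w. \tag{1}
$$

Training takes place at level $s_0$ and produces a stationary point $w_0$ of $\mathcal J_{s_0}$. The device operates at level $s_t\ne s_0$. With gradients always taken in $w$, put

$$
g(s):=\nabla\mathcal J_s(w_0),\qquad D:=g'(s_0). \tag{2}
$$

Thus $g(s_0)=0$. The condition on the misspecification is

$$
\tfrac12|s_t-s_0|\,\bigl|g''(\zeta)^TD\bigr|<\|D\|^2
\quad\text{for all }\zeta\text{ strictly between }s_0\text{ and }s_t. \tag{3}
$$

This is [1, (4)] with the denominator cleared and a missing square restored; see Section 1.1.4. The regularity assumptions (A1) and (A2) of Section 2.3 are in force throughout.

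#### 1.1.1 Result 1: The trained weights leave room for improvement

**Theorem 1.** *Assume that $g(s_0)=0$, $s_t\neq s_0$, and (3) holds. Then $\nabla\mathcal J_{s_t}(w_0)^TD\ne0$, and so $w_0\ne w_t$ for every stationary point $w_t$ of $\mathcal J_{s_t}$. If $w_t$ minimizes $\mathcal J_{s_t}$, globally or over any set with $w_0$ in its interior, then*

$$
\mathcal J_{s_t}(w_t)<\mathcal J_{s_t}(w_0).
$$

#### 1.1.2 Result 2: GIFT finds an improvement

For $K=(K_1,K_2)$, let $\hat{\mathbb E}_K$ denote the average over $K_1$ data points with $K_2$ noise samples each. With $S(n):=s_0^{-2}\|n\|^2-d$, the search direction and the evaluation function of [1] are

$$
D^{[0]}_K:=\hat{\mathbb E}_K\bigl[-\tfrac12S\,\nabla Q_{w_0}\bigr]\ \text{ at level }s_0,
\qquad
\mathrm{Eval}_K(w):=\hat{\mathbb E}_KQ_w\ \text{ at level }s_t. \tag{4}
$$

**Algorithm 1 (GIFT [1]).** Given $w_0$, a step size $\eta>0$, and sample sizes $K$:

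1. Compute $D^{[0]}_K$ *in silico* and measure $L^{[0]}=\mathrm{Eval}_K(w_0)$ *in situ*.
2. In round $i=1,2,\dots$, measure $L^{[i,\pm]}=\mathrm{Eval}_K(w_0\pm i\eta D^{[0]}_K)$. Stop once $\max\{L^{[i,+]},L^{[i,-]}\}\ge L^{[0]}$.
3. Return a candidate $w_f$ whose measured loss is smallest.

It will not matter whether $w_0$ counts as a candidate.

**Theorem 2.** *Assume that $g(s_0)=0$, $s_t\neq s_0$, and (3) holds. There is an $\eta_0>0$ such that, for each $\eta\in(0,\eta_0)$, the following holds almost surely. For all sufficiently large $K_1$ and all $K_2\ge1$, GIFT stops after its first round and*

$$
\mathcal J_{s_t}(w_f)<\mathcal J_{s_t}(w_0). \tag{5}
$$

In particular, the probability of (5) tends to one as $K_1,K_2\to\infty$.

#### 1.1.3 Conceptual explanation of Theorems 1 and 2

Condition (3) makes the true loss have nonzero slope along the search line. One of the first two candidates therefore lies downhill, and the other lies uphill. The uphill candidate ends the search, and the downhill candidate is returned. Curvature and later rounds play no role.

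It remains to check that sampling preserves the order of these three values. Once $\|y\|^2$ is subtracted from the loss, everything that GIFT averages grows at most linearly in $y$ and polynomially in $(x,n)$. A single strong law for such functions then handles the direction, the measurements, and the randomness of the points being measured.

#### 1.1.4 Example for condition (3)

Our statements differ from the printed ones in two places.

First, the proof in [1, Section 3.3.1] arrives at $D^TD$ and records it as $\|D\|$. The hypothesis which that proof needs is (3), whereas the printed hypothesis is

$$
\tfrac12|s_t-s_0|\,\bigl|g''(\zeta)^TD\bigr|<\|D\|
\quad\text{for all }\zeta\text{ strictly between }s_0\text{ and }s_t. \tag{3$'$}
$$

Second, [1] calls $w_t$ a minimizer in its discussion, but its Theorem 1 asks only that $w_t$ be stationary. Neither correction can be omitted.

**Example 1.** *Take two layers of width one, and write $w=(W^{(1)},b^{(1)},W^{(2)},b^{(2)})$. Let*

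$$
\sigma(z)=z^5-60z^3+405z,\qquad x\sim\mathcal N(0,1),\qquad y=10^{-4}x.
$$

*The point $w_0=(1,0,0,0)$ is stationary at level $s_0=1$.*

*(a) For $s_t=2$, condition (3′) holds. Yet $w_0$ is also stationary for $\mathcal J_{s_t}$, and (5) fails for every $\eta$, every $K$, and every sample.*

*(b) For $s_t=1.1$, both (3) and (3′) hold. Yet $w_t=0$ is stationary for $\mathcal J_{s_t}$, and $\mathcal J_{s_t}(w_t)=\mathcal J_{s_t}(w_0)$.*

Little is lost through the square. If $\|D\|\ge1$, then (3′) implies (3). In all cases (3′) implies $D\ne0$, and failure is then confined to isolated noise levels:

**Proposition 1.** *If $g(s_0)=0$ and $D\ne0$, then the conclusions of Theorems 1 and 2 hold for all $s_t$ outside a set with no accumulation point in $(0,\infty)$.*

Example 1 and Proposition 1 are proved in Appendices A.3 and A.4. The proofs of the theorems do not use them.

### 1.2 Related literature

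**The guarantee for GIFT.** The model, the algorithm, and the theorems are due to Kosmella, Stabile, and Sanders [1], and theirs is the only earlier proof we know. We retain their Taylor expansion in the noise level, their formula for $D$, and their splitting of a double average around its conditional mean. The use of polynomially bounded activation functions comes to [1] from Senen-Cerda and Sanders [2]. Our simplification lies in the reduction to one round and in the common treatment of all sampled quantities.

**Derivative-free search.** Comparing a point with its two neighbors on a line is the basic step of the stochastic three points method [3]. Its minibatch version [4] makes this comparison with noisy values. Section 3.3 rests on the same elementary observation about slopes. Searching along directions supplied by a surrogate model is studied in [5].

**Monte Carlo averages.** Formula (7) below is the classical score function identity; see [6]. Nested averages are treated more generally in [7]. Lemma 2 applies Cantelli's fourth-moment argument [8, Section 2.3] to a double array. Fourth moments are convenient because the variance bound of order $1/(K_1K_2)$ in [1, Appendix A.6] is not summable over $K$.

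## 2 Preliminaries

### 2.1 Modeling the network

The weights $w=(W^{(\ell)},b^{(\ell)})_{\ell=1}^L$ are regarded as one Euclidean vector. The noise terms are likewise stacked into

$$
n=(n^{\mathrm a,(0)},n^{\mathrm w,(1)},n^{\mathrm a,(1)},\dots,n^{\mathrm w,(L)})\in\mathbb R^d.
$$

Starting from $A^{(0)}=x+n^{\mathrm a,(0)}$, define

$$
z^{(\ell)}=W^{(\ell)}A^{(\ell-1)}+b^{(\ell)}+n^{\mathrm w,(\ell)}\quad(\ell\le L),
\qquad
A^{(\ell)}=\sigma(z^{(\ell)})+n^{\mathrm a,(\ell)}\quad(\ell<L),
$$

where $\sigma$ acts on each coordinate. The output is $M(x,w,n)=z^{(L)}$. As in the analysis of [1], the device is this network at level $s_t$.

In [1, (6) and (7)], the direction is written in terms of backpropagated vectors $R^{(\ell)}$. Their recursion is the chain rule for $R^{(\ell)}=-\frac12\partial Q_w/\partial z^{(\ell)}$. Hence $R^{(\ell)}(A^{(\ell-1)})^T$ and $R^{(\ell)}$ are the blocks of $-\frac12\nabla Q_w$, and that direction is the one in (4).

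### 2.2 Modeling the samples

A *sample at level $s$* consists of independent pairs $(x^k,y^k)\sim\mu$ and, independently of these, independent vectors $n^{k,m}\sim\mathcal N(0,s^2I_d)$, for $k,m\ge1$. It defines

$$
\hat{\mathbb E}_KF:=\frac1{K_1K_2}\sum_{k=1}^{K_1}\sum_{m=1}^{K_2}F(x^k,y^k,n^{k,m}).
$$

The direction and each call to $\mathrm{Eval}$ have such a sample. Different samples may be independent or may share data. All limits in $K$ are taken as $K_1\to\infty$, uniformly in $K_2\ge1$.

### 2.3 Assumptions and convergence results

**Assumptions.**

- **(A1)** The function $\sigma$ is continuously differentiable, and $\sigma$ and $\sigma'$ are polynomially bounded.
- **(A2)** $\mathbb E[\|y\|^m\|x\|^q]<\infty$ for $m\in\{0,\dots,4\}$ and all integers $q\ge0$.

Assumption (A1) asks for one derivative fewer than [1]. Assumption (A2) is the moment assumption of [1]. The case $m=0$ is not listed there, but it is used in [1, Appendix A.2], and without it $\mathcal J_s$ can be infinite.

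Call a measurable function $F(x,y,n)$ *moderate* if, for some constants $C$ and $q$,

$$
\|F(x,y,n)\|\le C(1+\|y\|)(1+\|x\|+\|n\|)^q.
$$

By (A2), a moderate function has a finite fourth moment at every noise level.

**Lemma 1.** *For each closed ball $B$ of weights, there is a moderate function $G$ such that*

$$
\bigl|Q_w-\|y\|^2\bigr|+\|\nabla Q_w\|\le G\qquad\text{for all }w\in B. \tag{6}
$$

*Moreover, $\mathcal J_s$ is continuously differentiable, $g$ is smooth on $(0,\infty)$, and*

$$
s_0D=\mathbb E_{s_0}[S\,\nabla Q_{w_0}]. \tag{7}
$$

**Lemma 2.** *If $F$ is moderate, then $\hat{\mathbb E}_KF\to\mathbb E_sF$ almost surely for a sample at level $s$.*

The proofs are in Appendices A.1 and A.2.

## 3 Analysis of GIFT

Throughout this section, $\mathcal J:=\mathcal J_{s_t}$.

### 3.1 Limits of the sampled quantities

The function $S\,\nabla Q_{w_0}$ is moderate by (6). Lemma 2 and (7) therefore give

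$$
D^{[0]}_K\to v:=-\tfrac{s_0}2D\qquad\text{almost surely}. \tag{8}
$$

Next, let $u_K$ be random weights that converge almost surely to a fixed point $u$. We claim that

$$
\mathrm{Eval}_K(u_K)\to\mathcal J(u)\qquad\text{almost surely}. \tag{9}
$$

Take $G$ from Lemma 1 for the unit ball around $u$. Once $u_K$ lies in this ball, the mean value inequality gives

$$
\bigl|\hat{\mathbb E}_KQ_{u_K}-\hat{\mathbb E}_KQ_u\bigr|\le\|u_K-u\|\,\hat{\mathbb E}_KG.
$$

The right-hand side tends to zero by Lemma 2. Furthermore, $\hat{\mathbb E}_KQ_u\to\mathcal J(u)$, by Lemma 2 for $Q_u-\|y\|^2$ and the classical strong law for $\|y\|^2$. This proves (9).

### 3.2 Proof of Theorem 1

The scalar function $h(s):=g(s)^TD$ satisfies $h(s_0)=0$ and $h'(s_0)=\|D\|^2$. By Taylor's theorem, there is a $\zeta$ strictly between $s_0$ and $s_t$ with

$$
h(s_t)=(s_t-s_0)\Bigl(\|D\|^2+\tfrac12(s_t-s_0)\,g''(\zeta)^TD\Bigr).
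$$

The second factor is positive by (3). Hence

$$
\nabla\mathcal J(w_0)^TD=h(s_t)\ne0. \tag{10}
$$

So $w_0$ is not stationary for $\mathcal J$, and every neighborhood of $w_0$ contains a point of smaller loss. Both remaining claims follow. ∎

### 3.3 Proof of Theorem 2

By (10), we can choose a sign $\tau\in\{-1,1\}$ with $\tau\,\nabla\mathcal J(w_0)^Tv<0$. By the definition of the derivative, there is an $\eta_0>0$ such that

$$
\mathcal J(w_0+\tau\eta v)<\mathcal J(w_0)<\mathcal J(w_0-\tau\eta v)\qquad\text{for }0<\eta<\eta_0. \tag{11}
$$

Fix such an $\eta$. The first-round candidates are $u_K^\pm:=w_0\pm\tau\eta D^{[0]}_K$, and they converge almost surely to $w_0\pm\tau\eta v$ by (8). Apply (9) to $u_K^+$, $w_0$, and $u_K^-$. By (11), almost surely, for all large $K_1$ and all $K_2$,

$$
\mathrm{Eval}_K(u_K^+)<\mathrm{Eval}_K(w_0)<\mathrm{Eval}_K(u_K^-).
$$

The right inequality stops the search after one round, and both together give $w_f=u_K^+$. By continuity,

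$$
\mathcal J(w_f)\to\mathcal J(w_0+\tau\eta v)<\mathcal J(w_0)\qquad\text{almost surely},
$$

which proves (5). ∎

## 4 Conclusion

The guarantee for GIFT follows from a nonzero slope and the consistency of three measurements. Condition (3) serves only to produce that slope, and Example 1 shows why it needs the square. The argument also shows that one noise sample per data point suffices, provided that there are enough data points. It gives no information on the size of the gain from later rounds, which would require more than the slope at $w_0$.

## Appendix A: Technical details

### A.1 Proof of Lemma 1

Consider the $C^1$ maps that are polynomially bounded together with their first derivatives. This class contains $\sigma$ and the coordinate functions, and it is closed under sums, products, and composition. It therefore contains $(x,w,n)\mapsto M(x,w,n)$. The bound (6) now follows from

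$$
Q_w-\|y\|^2=\|M\|^2-2y^TM,\qquad \nabla Q_w=-2(\partial_wM)^T(y-M).
$$

By (6) and dominated convergence, $\mathcal J_s$ is $C^1$ with gradient $\mathbb E_s\nabla Q_w$. In particular,

$$
g(s)=\iint\nabla Q_{w_0}(x,y,n)\,\phi_s(n)\,\mathrm dn\,\mathrm d\mu(x,y),
\qquad
\phi_s(n)=(2\pi s^2)^{-d/2}e^{-\|n\|^2/(2s^2)}. \tag{12}
$$

For $s$ in a compact interval $[\alpha,\beta]\subset(0,\infty)$, each $s$-derivative of $\phi_s$ is bounded by a polynomial in $\|n\|$ times $e^{-\|n\|^2/(2\beta^2)}$. We may thus differentiate (12) under the integral any number of times. The identity $s\,\partial_s\phi_s=(s^{-2}\|n\|^2-d)\phi_s$ gives (7). ∎

### A.2 Proof of Lemma 2

We may take $F$ to be scalar. Write $F=\bar F+U$, where $\bar F(x,y):=\mathbb E_s[F\mid x,y]$. The average $\hat{\mathbb E}_K\bar F$ is a mean of $K_1$ independent, identically distributed, integrable terms, and does not depend on $K_2$. It converges almost surely to $\mathbb E_sF$ by the classical strong law [8, Section 2.4].

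Given the data, the $T=K_1K_2$ terms in $\hat{\mathbb E}_KU$ are independent and centered. Expand the fourth power of their sum. A product in which some term occurs exactly once has mean zero. At most $3T^2$ products remain, and by Hölder's inequality each has mean at most $\mathbb E_sU^4<\infty$. Therefore

$$
\mathbb E\sum_{K_1,K_2\ge1}(\hat{\mathbb E}_KU)^4\le3\,\mathbb E_sU^4\sum_{K_1,K_2\ge1}\frac1{K_1^2K_2^2}<\infty.
$$

The series on the left is thus almost surely finite. On that event, for each $\varepsilon>0$, only finitely many pairs $K$ have $|\hat{\mathbb E}_KU|>\varepsilon$. ∎

### A.3 Verification of Example 1

Write $w=(u,b,a,c)$ and $n=(n_1,\dots,n_4)$, so that

$$
M=aA+c+n_4,\qquad A=\sigma\bigl(u(x+n_1)+b+n_2\bigr)+n_3.
$$

Assumptions (A1) and (A2) hold. Whenever $a=c=0$, the derivatives of $Q_w$ in $u$ and $b$ vanish identically, and

$$
\mathcal J_s=\mathbb E_s(y-n_4)^2,\qquad\partial_c\mathcal J_s=0,\qquad\partial_a\mathcal J_s=-2\,\mathbb E_s[yA]. \tag{13}
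$$

At $w_0$, the argument of $\sigma$ is $z=x+n_1+n_2$, which has variance $\rho=1+2s^2$ and covariance $1$ with $x$. Gaussian integration by parts gives

$$
\mathbb E_s[x\sigma(z)]=\mathbb E_s\sigma'(z)=15\rho^2-180\rho+405=60(s^2-1)(s^2-4).
$$

With $e_a$ the unit vector in the coordinate $a$, it follows that

$$
g(s)=-0.012\,(s^2-1)(s^2-4)\,e_a.
$$

Hence $g(1)=g(2)=0$ and $D=0.072\,e_a$. Also, $\|g''(\zeta)\|=0.012\,(12\zeta^2-10)\le0.456$ for $\zeta\in[1,2]$.

*(a)* For $s_t=2$, the left-hand side of (3′) is at most $0.228\|D\|<\|D\|$. The $u$- and $b$-components of $D^{[0]}_K$ vanish for every sample, so every candidate has the form $(1,0,a,c)$. On this plane, $\mathcal J_2$ is a convex quadratic function whose gradient vanishes at $w_0$. No candidate has smaller loss than $w_0$.

*(b)* For $s_t=1.1$, the left-hand side of (3) is at most $0.0228\|D\|$, which is less than both $\|D\|^2$ and $\|D\|$. At $w=0$, the variable $A$ is independent of the centered variable $y$. By (13), the origin is stationary and has the same loss as $w_0$. ∎

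### A.4 Proof of Proposition 1

Section 3 uses (3) only to obtain $h(s_t)\ne0$. By (12),

$$
h(s)=(2\pi s^2)^{-d/2}\,\Psi\bigl(1/(2s^2)\bigr),
\qquad
\Psi(\lambda):=\int\psi(n)\,e^{-\lambda\|n\|^2}\,\mathrm dn,
$$

where $\psi(n):=\int D^T\nabla Q_{w_0}\,\mathrm d\mu$ is polynomially bounded by (6). The function $\Psi$ is therefore holomorphic for $\operatorname{Re}\lambda>0$, and $h$ is real analytic on $(0,\infty)$. Since $h'(s_0)=\|D\|^2>0$, the zeros of $h$ have no accumulation point in $(0,\infty)$. ∎
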